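# From Two to Many Tied Arms: The Price of Optimism in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalvit and Zeevi showed that UCB divides its plays evenly between two arms with equal means, a property now used to justify classical inference on bandit data. We study many tied arms that share a $d$-dimensional linear model and are sampled by LinUCB with confidence width $\beta$. The ties then bias least squares, and the bias can hide the best arm. We give a fixed set of $2d$ arms on which LinUCB incurs $\Omega(d\sqrt n)$ regret in $n$ plays under *every* nondecreasing width rule $\beta_t\ge1$, including data-dependent ones. Widths below a constant times $\sqrt d$ give linear regret. A policy that ignores the features achieves $\mathcal O(\sqrt{dn})$, so no such tuning makes LinUCB rate-optimal for finitely many arms. We also prove matching upper and lower bounds for the zero gap problem, at horizons ranging from polynomial to exponential in $d$. The design is asymptotically deterministic on all non-degenerate action sets if and only if $\beta\gg d$, and Wald statistics are asymptotically normal on all of them if and only if $\beta\gg d^2$.

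## 1 Introduction

**Background and motivation.** A large action set typically contains many arms with the same mean. In their study of countable-armed bandits, Kalvit and Zeevi [9] therefore had to understand optimism in the *zero gap* problem. They proved that UCB1 asymptotically gives each of two tied arms half of the plays, contrary to a folk conjecture, and they anticipated consequences for statistical inference.

In practice, large action sets are handled through features, and the standard optimistic policy is LinUCB [1, 17]. It adds $\beta$ standard errors to the least squares estimate of each arm's mean and plays the maximizer. Data from tied arms now enter the estimates of all other arms, so behavior in zero gap matters for regret as well as inference.

This connects ties to an old question. With $K$ arms in $\mathbb R^d$, regret $\tilde{\mathcal O}(\sqrt{dn})$ is achievable, where the notation hides logarithms of $K$ and $n$. The guarantee for LinUCB is only $\tilde{\mathcal O}(d\sqrt n)$, because its analysis takes $\beta\approx\sqrt{d\log n}$ [1]. For non-adaptive data, $\beta\approx\sqrt{\log(Kn)}$ would suffice. Auer [3] and Chu et al. [5] obtained the better rate by wrapping the optimistic rule in a sample-splitting and elimination scheme, and left open whether the plain rule achieves it. The same question arises for kernel bandits [19, 20].

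**Main contributions.** We answer this question in the negative, and locate the widths at which the zero gap theory survives in high dimension.

| Property, in the worst case over action sets | Width required |
|---|---|
| Sublinear regret | $\beta\gtrsim\sqrt d$ (Theorem 1) |
| Asymptotically deterministic design in zero gap | $\beta\gg d$ (Corollary 1) |
| Asymptotically normal Wald statistics in zero gap | $\beta\gg d^2$ (Corollary 1) |

The first threshold matches the sufficient width of [1] up to a logarithmic factor. For the other two we prove both necessity and sufficiency, with no logarithmic loss. All the negative results use just $2d$ arms, the vertices of a slightly deformed cross-polytope.

**Relation to work on stability of optimistic policies.** Lai and Wei [13] showed, in fixed dimension, that least squares is asymptotically normal when the design has a deterministic equivalent. After [9], this *stability* property was established for UCB with general gaps and more arms [8, 10, 11]. For LinUCB, Fan, Tan and Wei [6] treat the unit ball. Liu, Tan and Xu [18] obtain optimal design limits and asymptotic normality in a small-gap regime. Our results identify the worst-case dependence on dimension. Our upper bound combines Wynn's determinant argument for greedy designs [21] with the quadratic-form recursion of [13].

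**Relation to lower bounds for adaptive linear models.** Lattimore [14] showed that a suitably chosen adaptive design can inflate the error in one fixed direction by a dimension-dependent factor. Hamidi and Bayati [7] used adaptivity bias to make linear Thompson sampling fail. The idea of pooling many small biases into one direction comes from these works. We show that LinUCB produces such a design by itself, on a fixed finite action set, and that its exploration does not repair the damage. The suboptimality of optimism found in [15] concerns instance-dependent constants, whereas ours concerns the worst-case rate. See also [4] on whether LinUCB needs valid confidence sets.

**Organization of the paper.** The model is given in §2, the regret lower bound in §3, and the zero gap results in §4. The appendices contain full proofs. They use three lemmas from Appendix D, which can be read first.

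## 2 Problem formulation

An instance consists of a compact set $\mathcal A\subset\mathbb R^d$ of arms with norm at most $2$, and a parameter $\theta$ with $\|\theta\|\le1$. Playing $x_t\in\mathcal A$ yields $y_t=\langle\theta,x_t\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. The pseudo-regret is
$$R_n=\sum_{t\le n}\max_{x\in\mathcal A}\langle\theta,x-x_t\rangle .$$
Define
$$V_t=I+\sum_{s\le t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s,\qquad \|x\|_t^2=x^\top V_t^{-1}x .$$
At time $t\ge0$, LinUCB chooses
$$x_{t+1}\in\arg\max_{x\in\mathcal A}U_t(x),\qquad U_t(x)=\langle\hat\theta_t,x\rangle+\beta_t\|x\|_t ,$$
breaking ties by any non-anticipating rule. A width rule is *admissible* if $\beta_t$ is determined by the history up to time $t$ and $1\le\beta_0\le\beta_1\le\cdots$. This covers constant widths, logarithmic schedules, and the log-determinant radius of [1].

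**Other notation.** The Wald statistic in a direction $u\ne0$, and the discrepancy of the design from a matrix $\Sigma\succ0$, are
$$Z_n(u)=\frac{\langle\hat\theta_n-\theta,u\rangle}{\|u\|_n},\qquad E_n(\Sigma)=\Sigma^{-1/2}V_n\Sigma^{-1/2}-I .$$
A sequence of experiments is *stable* if $\|E_n(\Sigma_n)\|\to0$ in probability for some deterministic $\Sigma_n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Main results: No admissible width makes LinUCB rate-optimal

For orthonormal vectors $e_0,\dots,e_{m+1}$ and $0<a\le m^{-1/2}$, let
$$\mathcal A_a=\{\pm e_0\}\cup\{ae_0\pm e_i:1\le i\le m\}.$$
For $0<\Delta\le1/32$, the instance $\mathcal I(\Delta)$ is
$$d=m+2,\qquad a=m^{-1/2},\qquad \mathcal A=\mathcal A_a\cup\{\pm e_{m+1}\},\qquad \theta=\Delta e_0+\tfrac\Delta2e_{m+1}.$$
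It has $2d$ arms. The arm $e_0$ is optimal, and every other play costs at least $\Delta/2$ when $m\ge4$. The $2m$ arms $ae_0\pm e_i$ are tied.

**Theorem 1 (Lower bound on the regret of LinUCB).** *There are absolute constants $c,C,d_0$ such that the following hold on $\mathcal I(\Delta)$ for all $d\ge d_0$.*

*(i) **Small widths.** For every $\Delta$ and every admissible rule, with probability at least $0.98$, the optimal arm is chosen at most $C\sqrt d/\Delta^2$ times in total over all times $t$ with $\beta_t\le c\sqrt d$.*

*(ii) **All widths.** For each $n\ge d^2$ there is a $\Delta$, depending only on $(d,n)$, such that every admissible rule satisfies*
$$\mathbb P\big(R_n\ge c\,d\sqrt n\big)\ge0.98 .$$

*(iii) **Large widths.** For each constant width $\beta\ge\sqrt d$ and each $n\ge d^2$, there is a $\Delta$ for which $R_n\ge c\min(n,\beta\sqrt{dn})$ with probability at least $0.98$.*

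**Comparison with the finite-armed bandit problem.** MOSS treats the $2d$ arms as unrelated and has expected regret $\mathcal O(\sqrt{dn})$ ([2]; [16, Theorem 9.1]). LinUCB therefore loses a factor $\sqrt d$ to a policy that discards the features. With the width of order $\sqrt{\log(Kn)}$ proposed in [5], part (i) with $\Delta=1/32$ gives $R_n\ge cn$ throughout $d\le n\le e^{cd}$.

**Mechanics of the failure.** Call $\{\pm e_0\}$ pair $0$, and $\{ae_0\pm e_i\}$ pair $i$. At a given time, let $N_i$ be the number of plays of pair $i$, and let $w_i=N_i+1$. For $1\le i\le m$, write $\sigma$ for the sign used in a play. Summing over past plays of pair $i$, put
$$S_i=\sum\sigma\eta,\qquad g_i=\frac1{w_i}\sum\sigma\in(-1,1).$$
Also let $\nu_t=\min_{1\le i\le m}w_i$ and $v_t=\|e_0\|_t^{-2}$. Lemma 1 gives the exact decomposition
$$v_t\hat\theta_{t,0}=\Delta(v_t-1)+L_t-B_t. \tag{1}$$
Here $L$ is a martingale, $L_0=B_0=0$, and each play of a pair $1\le i\le m$ adds to $B$ the amount
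$$a(1-\sigma g_i)\,\frac{\sigma S_i}{w_i+1}, \tag{2}$$
evaluated just before the play.

The two arms of a pair are almost opposite vectors, so their bonuses almost cancel when they are compared. LinUCB thus picks $\sigma=\operatorname{sign}S_i$ unless $|S_i|$ is small, and this makes (2) positive. The $m$ pairs all push $\hat\theta_{t,0}$ down, and $B_t$ has order $am\sqrt{\nu_t}$.

**Proof sketch of Theorem 1.** The arms $\pm e_{m+1}$ keep the largest index above $c\Delta$. For small widths, this caps the information collected from the tied arms. The term $B_t$ then dominates (1), so that $\hat\theta_{t,0}<0$ and $-e_0$ is preferred to $e_0$. Plays of $-e_0$ dilute the bias, but they stop before the estimate changes sign. If the width grows beyond $c\sqrt d$, the bonuses of the tied arms exceed a gap of order $d/\sqrt n$ for the rest of the horizon. The full proof is in Appendix A. $\square$

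**Miscellaneous remarks.** **(i) Kernels.** LinUCB is GP-UCB with a linear kernel, whose information gain is $\gamma_n=\mathcal O(d\log n)$. Hence no admissible width improves the general guarantee $\tilde{\mathcal O}(\gamma_n\sqrt n)$ of GP-UCB to $\tilde{\mathcal O}(\sqrt{\gamma_nn})$. **(ii) Limitations.** The theorem does not address particular kernels such as the Matérn family, or widths that decrease over time. We use unit ridge regularization; any other value amounts to rescaling the arms and $\theta$.

## 4 LinUCB and the zero gap problem

In this section all arms have the same mean, and $\beta_t\equiv\beta$ may depend on $(d,n)$. Let $M$ maximize the determinant over $\operatorname{conv}\{xx^\top:x\in\mathcal A\}$. This is the D-optimal information matrix. For two orthonormal arms $M=I/2$, which is the even split of [9].

Let $\mathcal Z(d,n)$ be the class of zero gap instances with $M\succeq n^{-1/2}I$, and put $h=d+\log n$.

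**Theorem 2 (Concentration of LinUCB in zero gap).** *Suppose $\beta\ge C_0h$, for a large absolute constant $C_0$, and $n\ge\beta^{16}$. The following hold for instances in $\mathcal Z(d,n)$.*

*(i) **Concentration.** $\ \mathbb E\min\big(1,\|E_n(nM)\|_F^2\big)\le Ch/\beta$.*

*(ii) **Inference.** Along any sequence with $\beta/h\to\infty$, and for any deterministic directions $u\neq0$,*
$$Z_n(u)=\zeta_n+\mathcal O_P\big(h/\sqrt\beta\big),\qquad \zeta_n\Rightarrow\mathcal N(0,1).$$

**Theorem 3 (A matching lower bound on the bias).** *Let $d=m+1\to\infty$, $\beta\ge\sqrt d$ and $n\ge\beta^{16}$. Take $\mathcal A=\mathcal A_a$, $\theta=0$ and $a=\alpha/\sqrt{\max(m,\beta)}$, for a small absolute constant $\alpha$. This instance lies in $\mathcal Z(d,n)$, and $Z_n(e_0)=\zeta_n-b_n$, where $\zeta_n=\mathcal O_P(1)$ and*
$$\mathbb P\Big(b_n\ge c\min\big(\sqrt d,\ d/\sqrt\beta\big)\Big)\to1 .$$
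*If also $\beta/h\to\infty$, then $\zeta_n\Rightarrow\mathcal N(0,1)$.*

**Corollary 1 (Sharp thresholds).** *Let $d\to\infty$, $\beta\ge\sqrt d$ and $\beta^{16}\le n\le e^d$.*

*(i) LinUCB is stable along every sequence of instances in $\mathcal Z(d,n)$ if and only if $\beta/d\to\infty$.*

*(ii) $Z_n(u)\Rightarrow\mathcal N(0,1)$ along every such sequence, for all deterministic directions $u\neq0$, if and only if $\beta/d^2\to\infty$.*

**Parsing Corollary 1.** The usual width $\beta\asymp\sqrt{d\log n}$ is $\mathcal O(d)$ throughout this range of horizons. The non-convergence that [9] ruled out for two arms therefore does occur with many arms, and a fixed coordinate can be misestimated by order $\sqrt d$ standard errors.

For $d\ll\beta\ll d^2$, the design is stable and yet a Wald statistic diverges. Stability alone thus does not justify classical inference in growing dimension. Widening the intervals until it does is expensive: by Theorem 1(iii), the worst-case regret is then of larger order than $d^{5/2}\sqrt n$.

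Theorem 2 is specific to zero gap. We do not know whether the same widths suffice for arbitrary gaps, and we have not optimized the exponent $16$.

## A Proof of Theorem 1

We use the random walks $S_i(\cdot)$ and the largest index $I_t$ defined in Appendix D. We fix a small absolute constant $\kappa\le10^{-3}$ and then take $m$ large. The constants $c,C$ in §A.1 do not depend on $\kappa$. All $o(1)$ terms are as $m\to\infty$, uniformly in $\Delta$, $n$ and the width rule.

We first verify condition (8), namely $\Delta\le41I_t$ for all $t$. After $k$ plays of $\pm e_{m+1}$, the larger of their two indices is
$$\frac{|k\Delta/2+S_{m+1}(k)|}{k+1}+\frac{\beta_t}{\sqrt{k+1}} .$$
Let $k_0=\lceil1600/\Delta^2\rceil$. Doob's inequality for the reverse martingale $S_{m+1}(k)/k$ shows that, with probability at least $0.99$, we have $|S_{m+1}(k)|\le k\Delta/4$ for all $k\ge k_0$. The displayed index is then at least $\Delta/8$ for $k\ge k_0$. It is at least $k_0^{-1/2}\ge\Delta/41$ for $k<k_0$. We work on this event throughout.

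### A.1 Proof of part (i)

Set
$$c_0=\kappa/200,\qquad \nu_*=\frac1{64\Delta^2}\ge16,\qquad \bar w=\Big\lceil\frac{\kappa^2m}{\Delta^2}\Big\rceil .$$
With probability $1-o(1)$, the event of Lemma 2 holds, $|S_1(\bar w-1)|\le c_0\sqrt{m\bar w}$, and
$$|L_s|\le\kappa\big(\Delta v_s+\sqrt{m\nu_*}\big)\quad\text{for all }s. \tag{3}$$
The second assertion is Chebyshev's inequality. The third follows from $\langle L\rangle_s\le v_s$ and the exponential martingale bound
$$\mathbb P\big(\exists s:|L_s|\ge x+y\langle L\rangle_s\big)\le2e^{-2xy},$$
which gives failure probability at most $2e^{-\kappa^2\sqrt m/4}$.

Consider a time $t$ with $\beta_t\le c_0\sqrt m$. By admissibility, all earlier widths obey the same bound. By (11), all plays of pairs $1,\dots,m$ so far were $\kappa$-greedy.

Pair $1$ cannot have been chosen with $w_1=\bar w$, since (10) would give $I_s\le4c_0\sqrt{m/\bar w}\le\Delta/50$ at that time $s$. Hence $\nu_t\le\bar w\le m^3\nu_*$, and Lemma 2 applies at time $t$.

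**Claim.** *If $\beta_t\le c_0\sqrt m$ and $\nu_t\ge\nu_*$, then $\hat\theta_{t,0}<0$.*

We argue by induction on $t$. Put $D=\sqrt{m\nu_t}=am\sqrt{\nu_t}$. Lemma 2 and the bound $\nu_t\le\bar w$ give, for small $\kappa$ and all $s\le t$,
$$B_t\ge cD,\qquad -C\kappa D\le B_s\le B_t+C\kappa D,\qquad \Delta\nu_t\le2\kappa D. \tag{4}$$
We show that
$$\Delta v_t\le0.99B_t+C\kappa D. \tag{5}$$

Each play of a pair $1\le i\le m$ increases $v$ by at most $4a^2$. By Lemma 2(a), these plays contribute at most $C\nu_t$ in total. If pair $0$ has never been chosen, (5) follows from (4).

Otherwise, let $s<t$ be the last time it was chosen. Then $v_t\le v_s+C\nu_t$, so it suffices to bound $\Delta v_s$ by the right side of (5). Since $I_s=|\hat\theta_{s,0}|+\beta_s/\sqrt{v_s}$, one of three cases occurs.

1. **$\beta_s/\sqrt{v_s}\ge I_s/2$.** By (9), $v_s\le16\nu_s$. Hence $\Delta v_s\le C\kappa D$.

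2. **$\hat\theta_{s,0}\le-I_s/2$.** Then $\hat\theta_{s,0}\le-\Delta/82$. By (1), (3) and (4),
$$\big(1+\tfrac1{82}-\kappa\big)\Delta v_s\le B_s+\kappa D+\Delta\le B_t+C\kappa D .$$
The factor on the left exceeds $1/0.99$.

3. **$\hat\theta_{s,0}\ge I_s/2$.** The induction hypothesis forces $\nu_s<\nu_*$. By (9), $I_s\ge4\Delta$, so $\hat\theta_{s,0}\ge2\Delta$. By (1) and (3),
$$(1-\kappa)\Delta v_s\le\kappa\sqrt{m\nu_*}-B_s, \tag{6}$$
and the right side is at most $C\kappa D$.

This proves (5). Substituting it into (1) gives
$$v_t\hat\theta_{t,0}\le(1+\kappa)\Delta v_t+\kappa D-B_t\le-0.009B_t+C\kappa D<0$$
for sufficiently small $\kappa$. The claim follows.

Now suppose $e_0$ is chosen at a time $s$ with $\beta_s\le c_0\sqrt m$. Comparison with $-e_0$ shows that $\hat\theta_{s,0}\ge0$, so $\nu_s<\nu_*$ and case 1 or case 3 holds. In case 1, $v_s\le16\nu_*$. In case 3, (6) and Lemma 2(a) give $\Delta v_s\le C\sqrt{m\nu_*}$.

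In both cases $v_s\le C\sqrt m/\Delta^2$. The number of plays of $e_0$, including this one, is at most $v_s$. $\square$

### A.2 Proof of parts (ii) and (iii)

Apply Lemma 2(a) with $\nu_*=2n/m$, which exceeds $\nu_t$ for all $t\le n$, and apply Doob's inequality to $L$. With probability $1-o(1)$,
$$|B_t|\le C\sqrt n\quad\text{and}\quad|L_t|\le m^{1/4}\sqrt n\qquad\text{for all }t\le n .$$
If $e_0$ has been played at least $n/4$ times by time $t\le n$, then $v_t\ge n/4$. By (1) and (9),
$$U_t(e_0)\le\Delta+\frac{4m^{1/4}+C+2\beta_t}{\sqrt n},\qquad I_t\ge\beta_t\sqrt{\frac m{8n}} .$$
For large $m$, the arm $e_0$ is therefore not chosen at such a time if $\Delta\le\frac14\beta_t\sqrt{m/n}$.

For (ii), take $\Delta=c_0m/(4\sqrt n)$. The times with $\beta_t\le c_0\sqrt m$ form an initial segment. By part (i), they contain at most $C\sqrt m/\Delta^2\le n/4$ choices of $e_0$, for large $m$. At all later times the preceding observation applies. So $e_0$ is played at most $n/4+1\le n/2$ times, and $R_n\ge\Delta n/4$.

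For (iii), take $\Delta=\min\big(\frac1{32},\frac14\beta\sqrt{m/n}\big)$. The observation now applies at all times, and again $R_n\ge\Delta n/4$.

In each part the total failure probability is $0.01+o(1)$. $\square$

## B Proof of Theorem 2

We use two published results. The Kiefer–Wolfowitz theorem [12] states that $x^\top M^{-1}x\le d$ for all $x\in\mathcal A$. Theorem 1 of [1] states that, for deterministic $H\succ0$, with probability at least $1-p$, for all $t$,
$$\Big\|\sum_{j\le t}x_j\eta_j\Big\|^2_{(H+V_t-I)^{-1}}\le\log\frac{\det(H+V_t-I)}{\det H}+2\log\frac1p ,$$
where $\|y\|_P^2=y^\top Py$.

### B.1 Proof of part (i)

Let $s=s_t=t+\sqrt n$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $sV_t^{-1}M$. Since $\operatorname{tr}(M^{-1}V_t)\le ds$, we have $\sum_i1/\mu_i\le d$. Together with $M\preceq4I$, this gives $1\le\mu_1\le8n$. Define
$$\psi_t=\sum_i\log\mu_i,\qquad J=\sum_i(\mu_i-1-\log\mu_i),\qquad T=\sum_i\mu_i=d+\psi_t+J .$$
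Then
$$\psi_t\ge\sum_i\big(\log\mu_i+1/\mu_i-1\big), \tag{7}$$
and every summand is nonnegative. In particular, $\log\mu_1\le1+\psi_t$. The inequality $\mu\le2(\mu-1-\log\mu)+2$ gives $T\le2J+2d$ and $\mu_1\le2J+2$.

**Step 1: The estimation error.** Put $\xi_t=\hat\theta_t-\theta$ and $Q_t=\xi_t^\top V_t\xi_t$. Note that $V_t\xi_t=\sum_{j\le t}x_j\eta_j-\theta$.

Apply the bound of [1] with $H=e^{-k}s_tM$ and $p=n^{-3}$, for each $t\le n$ and each integer $0\le k\le\lceil\log 8n\rceil$. By the trace bound, the determinant ratio at time $t$ is at most $(1+e^k)^d$. For $k=\lceil\log\mu_1\rceil$ we have $H\preceq V_t$. Hence, with probability at least $1-1/n$,
$$Q_t\le Ch(1+\log\mu_1)\quad\text{for all }t\le n .$$
Let $G_t$ be the event that this bound holds up to time $t$.

**Step 2: The optimistic choice.** Let
$$q=\|x_{t+1}\|_t^2,\qquad r=\langle\xi_t,x_{t+1}\rangle,\qquad z=q+r^2/\beta .$$
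As all means are equal, $x_{t+1}$ maximizes $\|y\|_t+\langle\xi_t,y\rangle/\beta$ over $y\in\mathcal A$. By Cauchy–Schwarz and the convexity of $u\mapsto u_+^2$, every $y\in\mathcal A$ satisfies
$$\Big(1+\frac1\beta\Big)z\ge\Big(\sqrt q+\frac r\beta\Big)^2\ge\Big(\|y\|_t+\frac{\langle\xi_t,y\rangle}\beta\Big)_+^2\ge\|y\|_t^2+\frac2\beta\|y\|_t\langle\xi_t,y\rangle .$$
Average over a distribution on $\mathcal A$ with second moment $M$, and use $\xi_t^\top M\xi_t\le\mu_1Q_t/s$. This gives
$$\Big(1+\frac1\beta\Big)sz\ge T-\frac2\beta\sqrt{T\mu_1Q_t}.$$
Since $1+\log\mu_1\le\min(Ch,\mu_1)$, on $G_t$ we have
$$T\mu_1Q_t\le C\big(J\mu_1h^2+dh\mu_1^2\big)\le Ch^2(J+1)^2 .$$
For large $C_0$, the subtracted term is thus at most $J+Ch/\beta$. Therefore
$$z\ge z_0:=\frac{d+\psi_t-Ch/\beta}{(1+1/\beta)s}\ge0 .$$
Also $z_0\le1/\beta$, because $\psi_t\le Ch^2$ and $s\ge\beta^8$.

**Step 3: A joint potential.** The rank-one update formulas give
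$$\psi_{t+1}-\psi_t\le\frac ds-\frac q{1+q},\qquad Q_{t+1}-Q_t=\frac{q\eta_{t+1}^2+2r\eta_{t+1}-r^2}{1+q}.$$
Let $\Lambda_t=\psi_t+Q_t/\beta\ge0$. On $G_t$, given the history and $x_{t+1}$, its expected increment is at most
$$\frac ds-\Big(1-\frac1\beta\Big)\frac z{1+z}\le\frac ds-\Big(1-\frac3\beta\Big)\frac{d+\psi_t-Ch/\beta}s\le\frac{Ch/\beta-\psi_t/2}{s}.$$
Step 1 gives $\Lambda_t\le2\psi_t+Ch/\beta$ on $G_t$. Since $G_{t+1}\subseteq G_t$, the quantity $u_t=\mathbb E[\Lambda_t\mathbf 1_{G_t}]$ satisfies
$$u_{t+1}\le\Big(1-\frac1{4s_t}\Big)u_t+\frac{Ch}{\beta s_t}.$$
Iterating,
$$u_n\le\frac{Ch}\beta+\Big(\frac{s_0}{s_n}\Big)^{1/4}u_0\le\frac{Ch}\beta+Cn^{-1/8}h^2\le\frac{Ch}\beta .$$

The eigenvalues of $E_n(s_nM)$ are $1/\mu_i-1$, so (7) yields $\min(1,\|E_n(s_nM)\|_F^2)\le C\psi_n$. The event $G_n^c$ adds at most $1/n$ to the expectation. Replacing $s_n$ by $n$ costs a constant factor and an additive $Cd/n$. Both additive terms are $\mathcal O(h/\beta)$. $\square$

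### B.2 Proof of part (ii)

By part (i), $\|E_n(nM)\|=\mathcal O_P(\sqrt{h/\beta})=o_P(1)$. Lemma 3 with $\Sigma=nM$ gives
$$Z_n(u)=\langle\bar u,X\rangle+\mathcal O_P\big(\sqrt{dh/\beta}\big).$$
Up to the vanishing term $\bar u^\top\Sigma^{-1/2}\theta$, the variable $\langle\bar u,X\rangle$ is a martingale sum. Its increments are conditionally Gaussian with variance at most $d/n$. Their total conditional variance is $\bar u^\top(I+E_n(\Sigma)-\Sigma^{-1})\bar u$, which tends to $1$ in probability. The martingale central limit theorem completes the proof. $\square$

## C Proofs of Theorem 3 and Corollary 1

### C.1 Proof of Theorem 3

Each of $e_0,\dots,e_m$ is half the difference of two arms. The Kiefer–Wolfowitz theorem therefore gives $\operatorname{tr}M^{-1}\le d^2\le\sqrt n$, so the instance lies in $\mathcal Z(d,n)$.

Since $\Delta=0$, condition (8) is automatic. By (1), we may take $\zeta_n=L_n/\sqrt{v_n}$ and $b_n=B_n/\sqrt{v_n}$.

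Apply Lemma 2 with $\nu_*=n/m^3$, which covers all $t\le n$. Doob's inequality, applied to $L$ stopped just before $v$ exceeds $u$, gives
$$\mathbb P\big(\exists t:\ v_t\le u,\ |L_t|\ge x\sqrt u\big)\le x^{-2}.$$
We have $v_n\le n+1$. A union bound over $\mathcal O(\log m)$ dyadic values of $u$ thus shows that, with probability $1-o(1)$,
$$|L_t|\le m^{1/4}\sqrt{\max(v_t,\nu_*)}\quad\text{for all }t\le n .$$
On these events, whenever $v_t\ge\bar\nu_t/16$,
$$|\hat\theta_{t,0}|\sqrt{v_t}\le4m^{1/4}+Cam. \tag{$*$}$$

**Step 1: $\nu_n$ and $v_n$ have order $n/m$.** Suppose pair $0$ is chosen while $v_t\ge\bar\nu_t$. By $(*)$ and $am\le\sqrt m\le\beta$, we have $I_t\le C\beta/\sqrt{v_t}$. Then (9) gives $v_t\le C\nu_t$. Thus $w_0\le C\bar\nu_n$ at time $n$.

Lemma 2(a) now gives $n\le Cm\bar\nu_n$ and $v_n\le C\bar\nu_n$. Hence $cn/m\le\nu_n\le2n/m$ and $v_n\le Cn/m$.

If pair $i\ge1$ is chosen with $z_i\le\beta$, then $\beta/\sqrt{v_t}\le I_t$ and (10) imply
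$$w_i\le16v_t. \tag{$**$}$$
Take $k=\lfloor c'n/m\rfloor$ with $c'$ small enough that pair $1$ is played more than $k$ times. With probability $1-o(1)$, we have $|S_1(k)|\le\beta\sqrt{k+1}$. So $(**)$ gives $v_n\ge cn/m$. By the maximal inequality above, $\zeta_n=\mathcal O_P(1)$.

**Step 2: Late plays are greedy.** Suppose $\nu_t>\nu_*$ and pair $i\ge1$ is chosen with $\sigma S_i<0$. By (11), $z_i\le\beta$. Hence $(**)$ holds, and therefore so does $(*)$.

By Lemma 1(a), the squared norms $\|ae_0\pm e_i\|_t^2$ differ by at most $4a^2/v_t$. The norms themselves sum to at least $2/\sqrt{w_i}$, so they differ by at most $2a^2\sqrt{w_i}/v_t$. Comparing the two indices gives
$$z_i\le a\sqrt{w_i}\,|\hat\theta_{t,0}|+\frac{\beta a^2w_i}{v_t}\le4a\big(4m^{1/4}+Cam\big)+16\beta a^2\le16m^{-1/4}+C\alpha^2 .$$
Given any $\kappa\in(0,1]$, all plays with $\nu_t>\nu_*$ are thus $\kappa$-greedy once $\alpha$ is small and $m$ is large.

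**Step 3: The bias.** By Lemma 2(a), the earlier plays change $B$ by at most $Cam\sqrt{\nu_*}$ in total variation. They also have $w_i\le Cm\nu_*<\nu_n/8$. Parts (b) and (c) of the lemma therefore give
$$B_n\ge(c-C\kappa-C/m)\,am\sqrt{\nu_n}.$$
Fix $\kappa$ small, and then $\alpha$. By Step 1, $b_n\ge cam\ge c\min(\sqrt d,d/\sqrt\beta)$.

Finally, suppose $\beta/h\to\infty$. Theorem 2(i) gives $v_n/\bar v_n\to1$ in probability, for deterministic $\bar v_n\asymp n/m$. By Lemma 1(b), $\langle L\rangle_n/\bar v_n\to1$ as well. The martingale central limit theorem yields $\zeta_n\Rightarrow\mathcal N(0,1)$. $\square$

### C.2 Proof of Corollary 1

Here $h\le2d$, so both sufficiency statements follow from Theorem 2. For necessity we use the instance of Theorem 3.

If $\beta=\mathcal O(d)$ along a subsequence, then $-Z_n(e_0)/\sqrt d$ is bounded below by a positive constant with probability tending to one. Stability would give $Z_n(e_0)=o_P(\sqrt d)$ by Lemma 3. This proves (i).

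For (ii), suppose $\beta/d^2\to\rho<\infty$ along a subsequence. If $\rho=0$, then $Z_n(e_0)\to-\infty$ in probability. If $\rho>0$, then $\zeta_n\Rightarrow\mathcal N(0,1)$ while $\mathbb P(b_n\ge c/\sqrt\rho)\to1$. Hence $\liminf\mathbb P(Z_n(e_0)\le0)>1/2$. $\square$

## D Ancillary results

Lemmas 1 and 2 cover both $\mathcal I(\Delta)$ and the instance of Theorem 3, for which $\Delta=0$. We assume that $m$ is large enough that $172a\le1$.

Realize the noise in the $k$-th play of pair $i\ge1$ as $\sigma\varepsilon_{i,k}$, where $\sigma$ is the sign played and the $\varepsilon_{i,k}$ are independent standard Gaussians. We do the same for $\pm e_{m+1}$. By symmetry, this leaves the law of the experiment unchanged. The walks $S_i(k)=\sum_{j\le k}\varepsilon_{i,j}$ are independent of one another and do not depend on the policy, and $S_i=S_i(N_i)$.

Write $I_t=\max_xU_t(x)$ and $z_i=|S_i|/\sqrt{w_i}$. A play of pair $1\le i\le m$ is *$\kappa$-greedy* if $\sigma S_i\ge0$ or $z_i\le\kappa$ just before it. We refer to the condition
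$$\Delta\le41I_t\quad\text{for all }t. \tag{8}$$

**Lemma 1.** *(a) We have $v_t=w_0+a^2\sum_{i=1}^m(N_i-w_ig_i^2)$. For $x=ae_0+\sigma e_i$,*
$$\langle\hat\theta_t,x\rangle=\frac{\sigma S_i}{w_i}+a(1-\sigma g_i)\hat\theta_{t,0}+a\sigma g_i\Delta,\qquad\|x\|_t^2=\frac1{w_i}+\frac{a^2(1-\sigma g_i)^2}{v_t}.$$

*(b) Decomposition (1)–(2) holds. The martingale $L$ has conditionally Gaussian increments of variance at most $1$, and its predictable variation satisfies*
$$0\le v_t-1-\langle L\rangle_t\le4\log(t+1).$$

*(c) Under (8),*
$$I_t\ge\frac{\beta_t}{2\sqrt{\nu_t}}. \tag{9}$$
*If pair $1\le i\le m$ is chosen at time $t$, then*
$$I_t\le\frac{2(z_i+\beta_t)}{\sqrt{w_i}}. \tag{10}$$
*If it is chosen with $\sigma S_i<0$, then*
$$z_i\le172\,a\beta_t. \tag{11}$$

**Lemma 2.** *Fix $\nu_*\ge16$ and put $\bar\nu_t=\max(\nu_t,\nu_*)$. There is an event of probability at least $1-C(\log m)/m$ on which (8) implies the following, for every $t$ with $\nu_t\le m^3\nu_*$.*

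*(a) We have $\sum_{i=1}^mw_i\le Cm\bar\nu_t$. The total variation of $B$ up to time $t$ is at most $Cam\sqrt{\bar\nu_t}$.*

*(b) The negative increments of $B$ at $\kappa$-greedy plays up to time $t$ sum to at least $-C\kappa am\sqrt{\bar\nu_t}$.*

*(c) Suppose $\nu_t\ge\nu_*$, and every play of a pair $1\le i\le m$ made so far with $w_i\ge\nu_t/8$ was $1$-greedy. Then the positive increments of $B$ up to time $t$ sum to at least $cam\sqrt{\nu_t}$.*

**Lemma 3.** *For any instance and deterministic $\Sigma\succ0$ and $u\ne0$, let*
$$X=\Sigma^{-1/2}\Big(\sum_{t\le n}x_t\eta_t-\theta\Big),\qquad\bar u=\frac{\Sigma^{-1/2}u}{\|\Sigma^{-1/2}u\|}.$$
*On the event $\|E_n(\Sigma)\|\le1/2$, we have $\langle\bar u,X\rangle=\mathcal O_P(1)$ and*
$$Z_n(u)=\langle\bar u,X\rangle+\|E_n(\Sigma)\|\,\mathcal O_P(\sqrt d).$$

### D.1 Proof of Lemma 1

On coordinates $0,\dots,m$, the only nonzero entries of $V_t$ are
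$$V_{00}=w_0+a^2\sum_{i=1}^mN_i,\qquad V_{ii}=w_i,\qquad V_{0i}=V_{i0}=aw_ig_i .$$
Coordinate $m+1$, if present, decouples. Taking the Schur complement gives the formulas for $v_t$ and $\|x\|_t^2$. The normal equations $V_t(\hat\theta_t-\theta)=\sum_sx_s\eta_s-\theta$ give
$$\hat\theta_{t,i}=\frac{S_i}{w_i}-ag_i(\hat\theta_{t,0}-\Delta),\qquad v_t(\hat\theta_{t,0}-\Delta)=\sum_{s\le t}x_{s,0}\eta_s-\Delta-a\sum_{i=1}^mg_iS_i .$$
The first identity completes (a).

For (b), consider the right side of the second identity. A play of $\pm e_0$ changes it by $\pm\eta$ and changes $v$ by $1$. A play of $ae_0+\sigma e_i$ changes these two quantities by
$$a(1-\sigma g_i)\frac{w_i\eta-\sigma S_i}{w_i+1}\qquad\text{and}\qquad a^2(1-\sigma g_i)^2\frac{w_i}{w_i+1},$$
respectively. Let $L$ collect the terms containing $\eta$; the remaining terms are $-B$. In the second kind of play, the increment of $v$ exceeds that of $\langle L\rangle$ by an amount in $[0,4a^2/(w_i+1)]$. Summing and using $a^2m\le1$ proves (b).

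For (c), the arms $\pm e_0$ give $I_t\ge|\hat\theta_{t,0}|+\beta_t/\sqrt{v_t}$. By (a) and (8),
$$\Big|U_t(ae_0+\sigma e_i)-\frac{\sigma S_i}{w_i}-\frac{\beta_t}{\sqrt{w_i}}\Big|\le2aI_t+a\Delta\le43aI_t\le\frac{I_t}2 .$$
Applying this to a least-played pair, with $\sigma S_i\ge0$, gives (9). Applying it to the chosen arm gives (10).

If the chosen arm has $\sigma S_i<0$, comparison with the other arm of its pair gives $|S_i|/w_i\le43aI_t$. By (10), $z_i\le86a(z_i+\beta_t)$, which implies (11). $\square$

### D.2 Proof of Lemma 2

Let $N\ge4$ be a power of two, and let $\omega(u)=\max(u,1/u)^{1/4}$. Define
$$W_i=\sup_{k\ge0}\frac{|S_i(k)|}{\sqrt{k+1}\;\omega((k+1)/N)} .$$
Doob's inequality on each range $2^jN\le k+1<2^{j+1}N$ gives $\mathbb EW_i^8\le C\sum_{j\in\mathbb Z}4^{-|j|}\le C$.

Say that walk $i$ *turns* at scale $N$ if
$$S_i(k)>\sqrt{k+1}\ \text{ for }\tfrac N4\le k<\tfrac N2,\qquad S_i(k)<-\sqrt{k+1}\ \text{ for }\tfrac{3N}4\le k<N .$$
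This event has positive probability for each $N$. By Donsker's theorem and the full support of Brownian motion, its probability has a positive lower limit as $N\to\infty$. It is therefore bounded below by an absolute constant.

By Chebyshev's inequality, with probability at least $1-C/m$, we have $\sum_{i=1}^m(1+W_i)^4\le Cm$ and at least $cm$ walks turn. The event of the lemma is that this holds for all powers of two in $[\nu_*/2,\,2m^3\nu_*]$. There are $\mathcal O(\log m)$ of them.

**Part (a).** Take $N\in[\bar\nu_t,2\bar\nu_t)$. Suppose pair $i$ was chosen before time $t$ with $w_i\ge N$. By (9), (10) and the fact that widths are at least $1$, at that moment
$$(w_i/N)^{1/2}\le4(1+z_i)\le4(1+W_i)(w_i/N)^{1/4}.$$
So at time $t$ we have $w_i\le257(1+W_i)^4N$, which proves the first assertion. By (2), pair $i$ contributes to the total variation at most
$$2aW_i\sum_{j\le w_i}j^{-1/2}\omega(j/N)\le Ca\sqrt N\,(1+W_i)^4 .$$
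Summing over $i$ proves the second.

**Part (b).** A $\kappa$-greedy play adds at least $-2a\kappa/\sqrt{w_i}$ to $B$. The total is at least $-4a\kappa\sum_i\sqrt{w_i}$, evaluated at time $t$. Now apply (a) and Cauchy–Schwarz.

**Part (c).** Take $N\in[\nu_t/2,\nu_t)$. Every pair $1\le i\le m$ has been played at least $N$ times. If walk $i$ turns at scale $N$, the sign $+1$ was chosen at all counts $k\in[N/4,N/2)$, and the sign $-1$ at all counts $k\in[3N/4,N)$.

In the latter range, at least $N/4$ earlier signs are positive, so $1-\sigma g_i=1+g_i\ge1/2$. Also $\sigma S_i/(w_i+1)\ge1/(2\sqrt N)$. These $N/4$ plays add at least $a\sqrt N/16$ to $B$. Summing over the $cm$ walks that turn proves (c). $\square$

### D.3 Proof of Lemma 3

With $E=E_n(\Sigma)$,
$$Z_n(u)=\frac{\bar u^\top(I+E)^{-1}X}{\sqrt{\bar u^\top(I+E)^{-1}\bar u}} .$$
If $\|E\|\le1/2$, this differs from $\langle\bar u,X\rangle$ by at most $C\|E\|\,\|X\|$. On the same event $I\preceq V_n\preceq\frac32\Sigma$, so $\|\Sigma^{-1/2}\theta\|^2\le\frac32$.

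Stop the martingale $\Sigma^{-1/2}\sum_tx_t\eta_t$ just before the first play that would violate $V_t\preceq\frac32\Sigma$. This is a stopping time, because each arm is chosen before its noise is drawn. The stopped martingale has covariance at most $\frac32I$, and it agrees with the original one on the event. Markov's inequality gives $\langle\bar u,X\rangle=\mathcal O_P(1)$ and $\|X\|=\mathcal O_P(\sqrt d)$ there. $\square$
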